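\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Prop}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}

\title{The trade-off between groups and sample size in linear regression between variables that are never jointly observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In destructive experiments, a response and its $d$ covariates are measured on different units, which share only one of $K\ge2$ experimental conditions. Methods based on group means need $K\geq d+1$. We determine the price of having fewer groups, assuming that the noise is independent of the covariates and has the same unknown law in all groups. Let $m=2\lceil d/(K-1)\rceil-1$. For sub-Gaussian covariates and noise, and the best choice of covariate distributions, the number of observations needed to estimate every slope in the unit ball to a small accuracy $\delta$ lies between $(c/\delta)^{2m}$ and $d^3(C/\delta)^{2m}$, with absolute constants $c$ and $C$. At fixed small accuracy, a polynomial sample size is thus possible exactly when $K$ is at least of order $d/\log d$. For $s$-sparse slopes in the unit ball, with $d\geq 2s+1$, noise of bounded variance and $n$ observations per sample, the minimax rate is $n^{-1/(2r)}$, $r=\lceil 2s/(K-1)\rceil$, for generic covariate distributions having all moments. The lower bounds come from the Borsuk--Ulam theorem. The upper bounds are attained by a minimum distance estimator that knows neither the noise law nor the covariate distributions, and which comes with confidence sets valid at every sample size.
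\end{abstract}

\section{Introduction}

Measuring a biomarker in vivo often requires sacrificing the animal. Gene expression and tissue damage are then recorded in separate cohorts, and the only link between the two files is the experimental condition, such as a dose or a time point. \citet{ABC} study linear regression in this situation. They construct a moment estimator and a Wasserstein estimator, and justify a bootstrap for both. Their results assume that the group means of the covariates affinely span $\R^d$, which requires at least $d+1$ groups. Their irradiation experiment has four time points, so it can accommodate at most three genes at once. This raises a basic question of design: can missing conditions be replaced by additional animals, and at what exchange rate?

Regression on group means is a case of two-sample instrumental variables \citep{AK,KGW}. The closest recent work is that of \citet{Schur}, who allow hidden confounding, many small groups and sparse effects. Their moment equations identify all slopes only with at least $d$ instruments, and all $s$-sparse slopes only with at least $2s$. These thresholds concern first moments. In the model of \citet{ABC} the noise is independent of the covariates and of the group, so entire distributions carry information.

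Entire distributions are used in unlinked linear regression, which has a single group. \citet{AB} prove asymptotic normality of a deconvolution estimator when the noise law is known and the slope is identifiable, and \citet{BSS} examine when it is identifiable. In shuffled regression the two files describe the same units. There, \citet{APZ} and \citet{Tsakiris} match higher moments, and \citet{GWX} find noise thresholds that rely on the dependence between the files, which is absent here. \citet{APZ} also observe, and illustrate by simulation, that more experiments permit moments of lower order. To our knowledge, no bound valid for all estimators and designs has quantified this exchange.

We show that the exchange is governed by the integer $m=2\lceil d/(K-1)\rceil-1$. For sub-Gaussian variables and slopes in the unit ball, the best design needs $(\Theta(1)/\delta)^{2m}$ observations for a small accuracy $\delta$, up to a factor $d^3$ and uniformly in $d$ and $K$ (Theorem~\ref{the:main}). In particular, the threshold for a polynomial sample size is $K\asymp d/\log d$. For a fixed generic design with all moments, the minimax rate lies between $n^{-1/(2m)}$ and $n^{-1/(2m+2)}$. For $s$-sparse slopes with $d\ge 2s+1$ we find the generic rate exactly (Corollary~\ref{cor:generic}). The thresholds $d$ and $2s$ of the earlier work are the first steps of these two staircases.

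Several ingredients have precedents. Lower bounds by moment matching under Gaussian noise are standard for mixtures \citep{HP,WY}. So is the use of antipodal arguments to defeat a small number of continuous measurements \citep{DHM}; compare also \citet{HP}. Our sparse pair of slopes comes from the van Kampen--Flores theorem \citep[see][]{Matousek}. Removing a common convolution factor by cross-multiplication is a device of blind channel identification \citep{Xu}. The main construction here is a design in which each odd moment of each group reveals one coordinate of the slope. Its loss is only exponential in the order of the moment, with a base that does not depend on the dimension.

\section{Identification by cumulants}

Write $K=J+1\ge2$ and number the groups $k=0,\dots,J$. In group $k$,
\begin{equation}\label{model}
Y^k=\beta_0+\beta^\top X^k+\epsilon,\qquad X^k\sim P_k .
\end{equation}
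The noise $\epsilon$ is centered, is independent of $X^k$, and has an unknown law that does not depend on $k$. The intercept $\beta_0\in\R$ is unknown. We call $(P_0,\dots,P_J)$ the \emph{design}. We write $|\cdot|$ for the Euclidean norm, and $\B_s$ for the set of $b\in\R^d$ with $|b|\le1$ and at most $s$ nonzero coordinates. Thus $\B_d$ is the unit ball.

Let $\kappa_l$ denote the cumulant of order $l$. When the moments exist, put
\[
\Phi_{k,l}(b)=\kappa_l(b^\top X^k)-\kappa_l(b^\top X^0),\qquad
\Phi_r=(\Phi_{k,l})_{1\le k\le J,\;1\le l\le r}.
\]
Each $\Phi_{k,l}$ is a homogeneous polynomial of degree $l$. If the noise has enough moments, then $\Phi_{k,l}(\beta)=\kappa_l(Y^k)-\kappa_l(Y^0)$. This suggests the following hierarchy of assumptions.

\medskip\noindent
$\mathbf H_r(s)$: there is $c>0$ such that $|\Phi_r(\beta)-\Phi_r(b)|\ge c|\beta-b|$ for all $\beta,b\in\B_s$ with $\max(|\beta|,|b|)=1$.

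\medskip\noindent
Assumption $\mathbf H_1(d)$ is the rank condition of \citet{ABC}. We consider two cases, each with its critical order:
\[
r_*=\begin{cases}
m:=2q-1,\quad q:=\lceil d/J\rceil,&\text{if } s=d\quad\text{(dense case)},\\
\lceil 2s/J\rceil,&\text{if } d\ge 2s+1\quad\text{(sparse case)}.
\end{cases}
\]
Below this order, every design confuses two distant slopes.

\begin{Lem}\label{lem:obst}
In both cases, for every design with finite moments of order $r_*$, there are $u,v\in\B_s$ with $|u-v|\ge1$ and $\Phi_{r_*-1}(u)=\Phi_{r_*-1}(v)$.
\end{Lem}

The array $\Phi_r$ belongs to a finite-dimensional vector space of arrays of homogeneous polynomials. We say that a property holds for \emph{generic} designs if it holds whenever $\Phi_r$ lies outside some proper algebraic subset of this space. If $P_1,\dots,P_J$ have densities, small bounded perturbations of these densities move $\Phi_r$ over a full neighborhood, because monomials are linearly independent on sets of positive measure. The excluded designs are therefore exceptional.

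\begin{Lem}\label{lem:gen}
If $1\le s\le d$ and $rJ\ge 2s$, then $\mathbf H_r(s)$ holds for generic designs with finite moments of order $r$.
\end{Lem}

\section{Sampled data and estimator}

In each group we observe an i.i.d.\ sample of $X^k$ and an i.i.d.\ sample of $Y^k$. The $2K$ samples are independent, and their total size is $N$. The design and the sample sizes are fixed in advance. To define the estimator, suppose that each sample has size $n$.

Let $\varphi_k$, $\varphi_{Y^k}$ and $\varphi_\epsilon$ be the characteristic functions of $X^k$, $Y^k$ and $\epsilon$. For $1\le k\le J$, define
\begin{align}
D_k(t,b)&=\varphi_{Y^k}(t)\varphi_0(tb)-\varphi_{Y^0}(t)\varphi_k(tb)\notag\\
&=e^{\ii t\beta_0}\varphi_\epsilon(t)\big[\varphi_k(t\beta)\varphi_0(tb)-\varphi_0(t\beta)\varphi_k(tb)\big].\label{eq:D}
\end{align}
This vanishes at $b=\beta$, whatever the intercept and the noise law. Let $\widehat D_k$ be obtained by using empirical characteristic functions in the first line. For $T>0$, set
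\[
\|D(b)\|^2=\sum_{k=1}^J\frac1{2T}\int_{-T}^T|D_k(t,b)|^2dt,\qquad
\widehat\beta\in\arg\min_{b\in\B_s}\|\widehat D(b)\| ,
\]
where any measurable minimizer may be taken.

\begin{Lem}\label{lem:emp}
For all distributions, $\E\|\widehat D(\beta)\|^2\le 16J/n$. Moreover, let $V=\max_k\E|X^k-\E X^k|^2$ and $\Delta=\sup_{|b|\le1}\|\widehat D(b)-D(b)\|$. If $V<\infty$, then
\[
\E\Delta^2\le 8J(1+32T^2V)/n .
\]
\end{Lem}

\section{Sample sizes and rates of convergence}

\subsection{The best design}\label{sec:best}

We call a real random variable $U$ \emph{sub-Gaussian} if $\|U\|_p:=(\E|U|^p)^{1/p}\le3\sqrt p$ for all $p\ge2$. A design is sub-Gaussian if $u^\top X^k$ is sub-Gaussian for every $k$ and every unit vector $u$. The constant $3$ fixes the units.

Let $N^*(d,K,\delta)$ be the least $N$ for which one can choose a sub-Gaussian design, an allocation of $N$ observations among the $2K$ samples, and an estimator $\widetilde\beta$ such that
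\[
\PP(|\widetilde\beta-\beta|\ge\delta)\le1/4
\]
for all $\beta_0\in\R$, all $|\beta|\le1$ and all centered sub-Gaussian noise laws. Some samples may be empty, and the estimator is allowed to know the design.

\begin{The}\label{the:main}
There are absolute constants $c,C>0$ such that, for all $d\ge1$, $K\ge2$ and $0<\delta\le c$, with $m=2\lceil d/(K-1)\rceil-1$,
\[
\max\left\{\Big(\frac c\delta\Big)^{2m},\ \frac{cd}{\delta^2}\right\}\le N^*(d,K,\delta)\le d^3\Big(\frac C\delta\Big)^{2m}.
\]
The upper bound is attained by $\widehat\beta$, with $s=d$ and $T=10^{-6}\sqrt m$, on the design \eqref{design} below, using $\min(K,d+1)$ groups.
\end{The}

For $\delta$ below an absolute constant, it follows that
\[
\log N^*(d,K,\delta)\asymp\log d+\Big(1+\frac dK\Big)\log\frac1\delta ,
\]
with absolute implied constants. For fixed small $\delta$, the sample size is exponential in $d$ when $K$ is bounded. It is polynomial in $d$ if and only if $d/K=O(\log d)$.

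We now describe the design. It uses two preliminary objects, the first of which is a family of random scales.

\begin{Lem}\label{lem:scale}
For each $j\in\{0,\dots,q-1\}$ there is a random variable $A_j\in[-1,1]$ such that $\E A_j^{2l+1}=3^{-m}\mathbf 1_{\{l=j\}}$ for $l=0,\dots,q-1$.
\end{Lem}

Second, for $1\le i\le d$, let $\xi_i\in\R^d$ have density $z\mapsto\sqrt{2\pi}\max(z_i,0)$ with respect to $\mathcal N(0,I_d)$.

Since $Jq\ge d$, we can assign to the coordinates $i$ distinct pairs $(k(i),j(i))$ in $\{1,\dots,J\}\times\{0,\dots,q-1\}$. To generate a vector $W^k$, draw $j$ uniformly from $\{0,\dots,q-1\}$. Put $W^k=A_j\xi_i$ if the pair $(k,j)$ is assigned to $i$, and $W^k=0$ if it is unassigned. In particular $W^0=0$. The design is
\begin{equation}\label{design}
X^k=\sigma\mathbf Z+W^k,\qquad \mathbf Z\sim\mathcal N(0,I_d),
\end{equation}
where all ingredients are independent and $\sigma\in[0,1]$ is arbitrary. With $\sigma=1$, all groups have a density and a well-conditioned covariance matrix.

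The moment of order $2j(i)+1$ of $\beta^\top W^{k(i)}$ is a multiple of $\beta_i|\beta|^{2j(i)}$. A design with independent coordinates could reveal $\beta_i^{2j(i)+1}$ instead. For a slope spread evenly over all coordinates, that quantity is smaller by a factor $d^{j(i)}$. The random scales avoid this loss.

\subsection{A fixed design}

An experimenter usually has little control over the distributions $P_k$. Fix a design, and let $\Theta_s$ be the set of parameters with $\beta_0\in\R$, $\beta\in\B_s$ and centered noise of variance at most $2$. With $n$ observations in each sample, the minimax risk is
\[
\mathcal R_n=\inf_{\widetilde\beta}\sup_{\Theta_s}\E|\widetilde\beta-\beta| ,
\]
where $\widetilde\beta$ may again depend on the design.

\begin{The}\label{the:fixed}
In the following statements, $c,C>0$ may depend on the design, $r$, $s$ and $T$.
\begin{enumerate}
\item[(i)] In the dense and sparse cases, every design with finite moments of order $2r_*$ satisfies $\mathcal R_n\ge cn^{-1/(2r_*)}$.
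\item[(ii)] If the design has finite moments of order $r+1$ and satisfies $\mathbf H_r(s)$, then for any fixed $T>0$, everywhere on $\Theta_s$,
\[
\E|\widehat\beta-\beta|\le C\min\big\{n^{-1/(2r)},\ |\beta|^{1-r}n^{-1/2}\big\}.
\]
\end{enumerate}
\end{The}

\begin{Cor}\label{cor:generic}
Consider designs with all moments finite.
\begin{enumerate}
\item[(i)] If $d\ge2s+1$, then $\mathcal R_n\asymp n^{-1/(2\lceil 2s/J\rceil)}$ for generic designs, and no design gives a faster rate.
\item[(ii)] If $s=d$, no design gives a rate faster than $n^{-1/(2m)}$. This rate is attained whenever $\Phi_m$ is close enough to that of design \eqref{design}. For generic designs, $\mathcal R_n=O(n^{-1/(2r)})$ with $r=\lceil2d/J\rceil\in\{m,m+1\}$.
\end{enumerate}
\end{Cor}

By Lemma~\ref{lem:gen} and Theorem~\ref{the:fixed}(ii), two generic groups with all moments give a root-$n$ rate at every fixed nonzero slope, in any dimension. The slow uniform rates come from small slopes. The exponential cost in $d/K$, however, is present near every slope.

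\begin{The}\label{the:local}
For every $R>0$ there is $c_R>0$ with the following property. Suppose that the design is sub-Gaussian and known, that $\beta_0=0$, and that $\epsilon\sim\mathcal N(0,1)$. Let $b_0\in\R^d$ and $\delta>0$ satisfy $|b_0|+\delta\le R$. If an estimator satisfies $\PP(|\widetilde\beta-\beta|\ge\delta)\le1/4$ for all $\beta$ with $|\beta-b_0|\le\delta$, then $N\ge c_R\exp(c_Rd/K)$.
\end{The}

\section{Some particular cases}

\paragraph{Failure of the rank condition.}
If $\mathbf H_1(d)$ fails, some unit vector $u$ is orthogonal to all differences of group means, and then $\Phi_2(u)=\Phi_2(-u)$. The group variances used by the Wasserstein estimator of \citet{ABC} cannot separate these two slopes. For a design with six moments, Lemma~\ref{lem:two} below, with $r=3$, gives $\mathcal R_n\ge cn^{-1/6}$ in the dense case. For such designs the rank condition is therefore necessary and sufficient for a uniform root-$n$ rate on the unit ball.

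\paragraph{Four groups.}
For $K=4$, as in the irradiation experiment, Corollary~\ref{cor:generic} gives the following rates.
\begin{center}
\begin{tabular}{l|ccc}
Dense case & $d=1,2,3$ & $d=4,5,6$ & $d=7,8,9$\\
Best design & $n^{-1/2}$ & $n^{-1/6}$ & $n^{-1/10}$\\ \hline
Sparse case, $d\ge2s+1$ & $s=1$ & $s=2,3$ & $s=4$\\
Best and generic designs & $n^{-1/2}$ & $n^{-1/4}$ & $n^{-1/6}$
\end{tabular}
\end{center}

\paragraph{Known Gaussian noise.}
Suppose that $\beta_0=0$ and $\epsilon\sim\mathcal N(0,1)$ are known. Then Theorem~\ref{the:main} holds for all $K\ge1$ with $m=2\lceil d/K\rceil-1$. To see this, add a fictitious reference group with $X^0=0$. The lower-bound constructions in Appendix~\ref{app:proofs} then have zero intercept and standard Gaussian noise. For the upper bound, take $\sigma=0$ in \eqref{design} and simulate the reference group. With $K=1$ this is unlinked linear regression \citep{AB} with Gaussian noise. Its best sub-Gaussian design thus needs between $(c/\delta)^{4d-2}$ and $(C/\delta)^{4d-2}$ observations for a small accuracy $\delta$ on the unit ball.

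\section{Confidence sets}

The same criterion gives confidence sets without resampling and without assuming identifiability. For $\alpha\in(0,1)$, let
\[
\mathcal C_\alpha=\Big\{b\in\B_s:\ \|\widehat D(b)\|\le4\sqrt{J/(\alpha n)}\Big\}.
\]

\begin{Prop}\label{prop:conf}
Under model \eqref{model} with $\beta\in\B_s$, we have $\PP(\beta\in\mathcal C_\alpha)\ge1-\alpha$ for every $n$, every design and every noise law. Under the assumptions of Theorem~\ref{the:fixed}(ii), the expected diameter of $\mathcal C_\alpha$ obeys the bound given there, with $C$ depending also on $\alpha$. Under the assumptions of Theorem~\ref{the:fixed}(i), every confidence set with coverage at least $7/8$ on $\Theta_s$ has worst-case expected diameter at least $cn^{-1/(2r_*)}$.
\end{Prop}

\section{Discussion}

The critical orders have a simple interpretation. Each order of cumulants supplies $K-1$ equations. In the dense case, only odd orders distinguish $\beta$ from $-\beta$, and $d$ such equations are needed. In the sparse case, $2s$ equations of any parity are needed. Reaching order $r$ at signal size $\delta$ costs about $\delta^{-2r}$ observations. An additional condition can therefore change the exponent of the rate, which additional animals cannot do.

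The upper bounds use the independence of the noise and its invariance across groups. They do not cover the confounded model of \citet{Schur}. The upper bound that is uniform in $d$ is proved for a constructed design, whereas for generic designs the constants depend on the design. We have not optimized the absolute constants or the factor $d^3$, and we give no efficient algorithm for the nonconvex minimization defining $\widehat\beta$. Finally, the lower bounds concern worst-case risk and groups fixed in advance. We do not know how much can be gained by choosing the conditions sequentially.

\appendix

\section{Some classical theorems}\label{app:classical}

\begin{The}[Borsuk--Ulam; \citealp{Matousek}]\label{BU}
If $p'\le p$, every continuous odd map from the sphere $S^p$ to $\R^{p'}$ has a zero.
\end{The}

We write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance and $\mathrm{TV}$ for total variation. Both are subadditive over products, and $\mathrm{TV}\le H$.

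\begin{The}[Le Cam and Fano; \citealp{Tsybakov}, Chapter 2]\label{LF}
Consider $M\ge2$ parameters whose slopes are pairwise at distance at least $2\delta$. For any estimator, the largest of the $M$ probabilities $\PP(|\widetilde\beta-\beta|\ge\delta)$ is at least $(1-\mathrm{TV})/2$ if $M=2$. In general it is at least $1-(\mathrm{KL}+\log2)/\log M$, where $\mathrm{KL}$ is the largest Kullback--Leibler divergence between the laws of the data.
\end{The}

\begin{The}[Symmetrization and contraction; \citealp{LT}, Lemma 6.3 and Theorem 4.12]\label{contr}
Let $X_1,\dots,X_n$ be i.i.d.\ square-integrable vectors, let $e_1,\dots,e_n$ be independent random signs, and let $f$ be real and $1$-Lipschitz with $f(0)=0$. Then
\[
\E\sup_{|b|\le1}\Big|\sum_i\big(f(b^\top X_i)-\E f(b^\top X_i)\big)\Big|^2\le16\,\E\Big|\sum_ie_iX_i\Big|^2 .
\]
\end{The}

For a function $f$ on $[-1,1]$, write $|f|_\infty=\sup|f|$ and $|f|_2^2=\frac12\int_{-1}^1|f|^2$. For a complex polynomial $P$, let $[P]$ be the sum of the moduli of its coefficients. Its Mahler measure $M(P)$ is the geometric mean of $|P|$ on the unit circle.

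\begin{The}[Bernstein, Nikolskii and Mahler inequalities; see \citealp{BE}]\label{poly}
The Mahler measure is multiplicative. If $\deg P\le L$, then
\[
\max\{|P(0)|,\,2^{-L}[P]\}\le M(P)\le\max_{|z|=1}|P(z)|\le(1+\sqrt2)^L|P|_\infty,
\qquad |P|_\infty\le(L+1)|P|_2 .
\]
\end{The}

We also use three facts on semialgebraic sets \citep{BCR}. Projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. A set has the same dimension as its Zariski closure.

\section{Proofs}\label{app:proofs}

Throughout, $Z$ is a standard Gaussian variable independent of everything else, and $\gamma$ is its density.

\subsection{Identification}

\begin{proof}[Proof of Lemma~\ref{lem:obst}]
In the dense case, consider the components $\Phi_{k,l}$ with $l$ odd and $l<m$. They are odd functions, and there are $J(q-1)\le d-1$ of them. By Theorem~\ref{BU} they have a common zero $u\in S^{d-1}$. The components of even order are even functions, so $v=-u$ works.

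In the sparse case, use only the first $2s+1$ coordinates. Let $S$ be the unit sphere of $\{x\in\R^{2s+1}:\sum_ix_i=0\}$, which has dimension $2s-1$. For $x\in S$, subtract the median of its coordinates from each coordinate. The result is nonzero, and we normalize it to a unit vector $w(x)$. The map $w$ is continuous and odd. Its positive and negative parts $w_+(x)$ and $w_-(x)$ belong to $\B_s$, are at distance $1$, and are exchanged when $x$ is replaced by $-x$. Hence
\[
x\mapsto\Phi_{r_*-1}(w_+(x))-\Phi_{r_*-1}(w_-(x))
\]
is continuous and odd. It has $J(r_*-1)\le2s-1$ components, so it vanishes somewhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Suppose that an array $\Phi_r$ violates $\mathbf H_r(s)$. There are then $\beta_n\ne b_n$ in $\B_s$, with $\max(|\beta_n|,|b_n|)=1$, such that $|\Phi_r(\beta_n)-\Phi_r(b_n)|/|\beta_n-b_n|\to0$. Along a subsequence, their supports lie in fixed sets $I,I'$ of size $s$, and $\beta_n\to\beta$, $b_n\to b$, $(\beta_n-b_n)/|\beta_n-b_n|\to h$. There are three possibilities.

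(a) $b\ne\pm\beta$ and $\Phi_r(\beta)=\Phi_r(b)$. Such normalized pairs form a set of dimension at most $2s-1$. Since $\beta^{\otimes l}\ne b^{\otimes l}$ for every $l\geq 1$, each pair imposes one nontrivial linear condition on each $\Phi_{k,l}$. This gives $rJ\ge2s$ independent conditions on the array.

(b) $b=-\beta$ and $\Phi_r(\beta)=\Phi_r(b)$. These pairs form a set of dimension $s-1$. The odd orders impose $J\lceil r/2\rceil\ge s$ independent conditions.

(c) $b=\beta$ and the derivative of $\Phi_r$ at $\beta$ in direction $h$ vanishes. The unit vectors $\beta$ and $h$ are supported in $I\cap I'$ and $I\cup I'$, so the pairs $(\beta,h)$ form a set of dimension at most $2s-2$. Each pair imposes $rJ$ independent conditions. Indeed, $(w^\top x)^l$ has a nonzero derivative at $\beta$ in direction $h$ whenever $w^\top\beta\ne0$ and $w^\top h\ne0$.

In each case the number of conditions exceeds the dimension of the set of pairs. The semialgebraic set of pairs together with arrays satisfying the conditions therefore has smaller dimension than the space of arrays. So does its projection on that space. A finite union of such projections lies in a proper algebraic subset.
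\end{proof}

\subsection{Lower bounds}

\begin{Lem}\label{lem:hell}
If $r\ge1$ and $\E U^l=\E U'^l$ for all integers $0\le l<r$, then
\[
H^2(U+Z,U'+Z)\le5(100/r)^r\big(\E U^{2r}+\E U'^{2r}\big).
\]
\end{Lem}

\begin{proof}
Put $\rho=r^{-r}(\E U^{2r}+\E U'^{2r})$. Since $H^2\le2$, we may assume $\rho\le1/2$. Let $I=[-\sqrt r,\sqrt r]$. Markov's inequality gives $\PP(U\notin I)+\PP(U'\notin I)\le\rho$. Put $p(y)=\E[\gamma(y-U)\mathbf 1_{U\in I}]$, and define $p'$ from $U'$ in the same way. By convexity and homogeneity of $(x,x')\mapsto(\sqrt x-\sqrt{x'})^2$,
\[
H^2\le\rho+\int\frac{(p-p')^2}{p}.
\]
With $\mu=\E[U\mid U\in I]$, Jensen's inequality gives $p(y)\ge\frac12e^{-r/2}\gamma(y-\mu)$.

Let $\nu$ be the restriction to $I$ of the difference of the laws of $U$ and $U'$. For every $l\ge0$,
\[
\Big|\int x^ld\nu\Big|\le r^{(l-r)/2}\big(\E|U|^r+\E|U'|^r\big)\le r^{l/2}\sqrt{2\rho}.
\]
For $l\ge r$ this follows from $|x|^l\le r^{(l-r)/2}|x|^r$ on $I$. For $l<r$, moment matching transfers the integral to the complement of $I$, where the same inequality holds. Since $|\mu|\le\sqrt r$, the binomial formula gives $|\int(x-\mu)^ld\nu|\le(2\sqrt r)^l\sqrt{2\rho}$. Hence
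\[
\int\frac{(p-p')^2(y)}{\gamma(y-\mu)}dy=\iint e^{(x-\mu)(x'-\mu)}d\nu(x)d\nu(x')
=\sum_{l\ge0}\frac1{l!}\Big(\int(x-\mu)^ld\nu\Big)^2\le2\rho e^{4r}.
\]
Thus $H^2\le(1+4e^{9r/2})\rho\le5\cdot100^r\rho$.
\end{proof}

\begin{Lem}\label{lem:two}
Let $u,v\in\B_s$ satisfy $|u-v|\ge1$ and $\Phi_{r-1}(u)=\Phi_{r-1}(v)$. Suppose that $\|w^\top X^k\|_{2r}\le\Lambda$ for all $k$ and all unit vectors $w$. For every $\delta>0$ there are two parameters, with slopes $2\delta u$ and $2\delta v$, for which the laws of the data satisfy, for any allocation,
\[
H^2\le10N\big(1600\Lambda^2\delta^2/r\big)^r .
\]
Both noise laws have the form $Z+2\delta w^\top(X^0-\E X^0)$ with $|w|\le1$.
\end{Lem}

\begin{proof}
Let $\widetilde X\sim P_0$ be independent of $X^k$ and $Z$. With slope $2\delta u$, use the intercept $2\delta v^\top\E\widetilde X$ and the noise $Z+2\delta v^\top(\widetilde X-\E\widetilde X)$. For the second parameter, exchange $u$ and $v$. The two laws of $Y^k$ are those of $U+Z$ and $U'+Z$, where
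\[
U=2\delta(u^\top X^k+v^\top\widetilde X),\qquad U'=2\delta(v^\top X^k+u^\top\widetilde X).
\]
They coincide for $k=0$. For $k\ge1$ and $1\le l<r$,
\[
\kappa_l(U)-\kappa_l(U')=(2\delta)^l\big(\Phi_{k,l}(u)-\Phi_{k,l}(v)\big)=0 ,
\]
so the moments of order less than $r$ agree. Both variables have $L^{2r}$ norm at most $4\delta\Lambda$. Apply Lemma~\ref{lem:hell} and sum over the responses. The covariate samples have the same law under both parameters.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{the:main}]
Use Lemmas~\ref{lem:obst} and \ref{lem:two} with $r=m$ and $\Lambda^2=18m$. The two noises have $L^p$ norms at most $(1+12\delta)\sqrt p$, so they are sub-Gaussian when $\delta\le1/6$. By Theorem~\ref{LF}, error probabilities at most $1/4$ require $H^2\ge1/4$. Therefore $N\ge(28800\,\delta^2)^{-m}/40$.

For the second bound, let $\delta\le1/32$, $\beta_0=0$ and $\epsilon=Z$, and reveal the covariate vector behind each response. The Kullback--Leibler divergence between slopes $\beta$ and $b$ is then at most $9N|\beta-b|^2$. By comparison of volumes, a maximal $2\delta$-separated subset of the ball of radius $32\delta$ has at least $16^d$ points. Theorem~\ref{LF} gives $9N(64\delta)^2+\log2\ge3d\log2$, and hence $N\ge cd/\delta^2$.
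\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:fixed}(i)]
Use the same two lemmas with $r=r_*$, $N=2Kn$ and $\delta=cn^{-1/(2r_*)}$. If $c$ is small enough, both parameters lie in $\Theta_s$ and $H^2\le1/4$. Theorem~\ref{LF} gives $\mathcal R_n\ge\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:local}]
Let $r=\lceil d/K\rceil$. At least one observation is needed, so we may assume $r\ge2$. On the sphere $|h|=\delta$, the functions
\[
h\mapsto\E\big((b_0+h)^\top X^k\big)^l-\E\big((b_0-h)^\top X^k\big)^l,\qquad0\le k\le J,\quad 1\le l<r,
\]
are odd. There are $K(r-1)\le d-1$ of them, so they have a common zero $h$.

Fix $k$. By Taylor's formula, the characteristic functions of $(b_0\pm h)^\top X^k$ differ at $t$ by at most
\[
2(3R\sqrt r|t|)^r/r!\le2(3eR|t|/\sqrt r)^r .
\]
This is at most $2e^{-r}$ when $|t|\le t_*=\sqrt r/(3e^2R)$. Let $g$ be the difference of the two densities of $Y^k$. Plancherel's formula gives
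\[
2\pi\int g^2\le4e^{-2r}\int e^{-t^2}dt+4\int_{|t|>t_*}e^{-t^2}dt\le4\sqrt\pi\,(e^{-2r}+e^{-t_*^2})=:\zeta .
\]
For $y>0$, the Cauchy--Schwarz and Markov inequalities give $\int|g|\le\sqrt{2y\zeta}+2(1+18R^2)/y^2$. With $y=\zeta^{-1/5}$, the total variation for one response is at most $C_Re^{-c_Rr}$. By Theorem~\ref{LF}, $NC_Re^{-c_Rr}\ge1/2$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:emp}]
True and empirical characteristic functions have modulus at most one. Hence $|\widehat D_k-D_k|$ is at most the sum of the errors of the four empirical characteristic functions. At a fixed argument each error has second moment at most $1/n$. Since $D(\beta)=0$, the first claim follows.

The quantity $|\widehat\varphi_k(tb)-\varphi_k(tb)|$ is unchanged when $X^k$ is centered. Apply Theorem~\ref{contr} to the vectors $t(X_i^k-\E X^k)$, with $f=\sin$ and $f=\cos-1$. This gives $\E\sup_{|b|\le1}|\widehat\varphi_k(tb)-\varphi_k(tb)|^2\le32t^2V/n$. Thus $\E\sup_b|\widehat D_k-D_k|^2\le4(2+64t^2V)/n$. Average over $t$ and sum over $k$.
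\end{proof}

From now on, write $\lambda=\max(|\beta|,|b|)\le1$. We shall prove inequalities of the form
\begin{equation}\label{sep}
\|D(b)\|\ge a_0\lambda^{r-1}|b-\beta|\qquad(\beta,b\in\B_s).
\end{equation}
Since $\lambda\ge|b-\beta|/2$ and $\lambda\ge|\beta|$, such an inequality implies
\begin{equation}\label{inv}
|b-\beta|\le\min\Big\{2\big(\|D(b)\|/a_0\big)^{1/r},\ |\beta|^{1-r}\|D(b)\|/a_0\Big\}.
\end{equation}
To apply it to the estimator, note that
\begin{equation}\label{basic}
\|D(\widehat\beta)\|\le\|\widehat D(\widehat\beta)\|+\Delta\le\|\widehat D(\beta)\|+\Delta\le2\Delta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
As $A$ ranges over random variables in $[-1,1]$, the vectors $(\E A,\E A^3,\dots,\E A^m)$ form a compact convex subset of $\R^q$. If the required vector were outside it, separation would give a real odd polynomial $P=\sum_{l<q}p_lx^{2l+1}$ with $3^{-m}p_j>|P|_\infty$. But Cauchy's estimate and Theorem~\ref{poly} give $|p_j|\le(1+\sqrt2)^m|P|_\infty$, a contradiction.
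\end{proof}

\begin{Lem}\label{lem:Psi}
Let $\Psi(b)=(b_i|b|^{2j(i)})_{1\le i\le d}$. For $\beta,b\in\B_d$,
\[
|\Psi(\beta)-\Psi(b)|\ge\lambda^{m-1}|\beta-b|/m .
\]
\end{Lem}

\begin{proof}
By symmetry, assume $\lambda=|\beta|\ge|b|$ and $\lambda>0$. Put $\widetilde b_i=(|b|/\lambda)^{2j(i)}b_i$. Then $\Psi_i(\beta)-\Psi_i(b)=\lambda^{2j(i)}(\beta_i-\widetilde b_i)$. Since $2j(i)\le m-1$, we get $|\Psi(\beta)-\Psi(b)|\ge\lambda^{m-1}|\beta-\widetilde b|$. Since $|\widetilde b|\le|b|$, we also have $|\beta-\widetilde b|\ge\lambda-|b|$. Therefore
\[
|b-\widetilde b|\le\big(1-(|b|/\lambda)^{m-1}\big)|b|\le(m-1)(\lambda-|b|)\le(m-1)|\beta-\widetilde b| ,
\]
and $|\beta-b|\le m|\beta-\widetilde b|$.
\end{proof}

\begin{Prop}\label{prop:sep}
Design \eqref{design} is sub-Gaussian and satisfies $\mathbf H_m(d)$. For sub-Gaussian noise and $T=10^{-6}\sqrt m$, it satisfies \eqref{sep} with $s=d$, $r=m$ and $a_0=c_0^m$, where $c_0>0$ is an absolute constant.
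\end{Prop}

\begin{proof}
The density of $\xi_i$ with respect to $\mathcal N(0,I_d)$ has $L^2$ norm $\sqrt\pi$. For a unit vector $u$, the Cauchy--Schwarz inequality gives $\E|u^\top\xi_i|^p\le\sqrt\pi(2p)^{p/2}$. Hence $\|u^\top X^k\|_p\le(1+\pi^{1/4}\sqrt2)\sqrt p\le3\sqrt p$ for $p\ge2$.

Put $a=10^{-6}$, so that $T=a\sqrt m$, and put $S=\lambda^{m-1}|\beta-b|$.

\smallskip\noindent\emph{Step 1: expansion.}
Let $\psi_k$ be the characteristic function of $W^k$. By symmetry and Gaussian integration by parts,
\[
\E\sin(v^\top\xi_i)=\sqrt{\pi/2}\;\E[\mathbf Z_i\sin(v^\top\mathbf Z)]=\sqrt{\pi/2}\;v_ie^{-|v|^2/2}.
\]
Consequently
\begin{equation}\label{impsi}
\operatorname{Im}\psi_k(v)=\frac{\sqrt{\pi/2}}q\sum_{i:\,k(i)=k}v_i\,\E\Big[A_{j(i)}e^{-A_{j(i)}^2|v|^2/2}\Big].
\end{equation}
For $x\in[-1,1]$, let $F_k(x)=\operatorname{Im}\psi_k(Tx\beta)-\operatorname{Im}\psi_k(Txb)$. Then $F_k(x)=\sum_{l\ge0}c_{k,l}x^{2l+1}$, where
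\[
c_{k,l}=\frac{\sqrt{\pi/2}}q\,\frac{(-1)^lT^{2l+1}}{2^ll!}\sum_{i:\,k(i)=k}\E\big[A_{j(i)}^{2l+1}\big]\big(\beta_i|\beta|^{2l}-b_i|b|^{2l}\big).
\]
For this design, the bracket in \eqref{eq:D} equals $e^{-\sigma^2t^2(|\beta|^2+|b|^2)/2}(\psi_k(t\beta)-\psi_k(tb))$. With $f(x)=\varphi_\epsilon(Tx)$, we obtain
\begin{equation}\label{s1}
\Big(\sum_k|fF_k|_2^2\Big)^{1/2}\le e^{T^2}\|D(b)\| .
\end{equation}

\smallskip\noindent\emph{Step 2: coefficients of low order.}
Let $l<q$. By Lemma~\ref{lem:scale}, if $(k,l)$ is assigned to $i$, the sum in $c_{k,l}$ equals $3^{-m}(\Psi_i(\beta)-\Psi_i(b))$. Also $2^ll!\le m^l$, so $T^{2l+1}/(2^ll!)\ge a^{2l+1}\ge a^m$. Lemma~\ref{lem:Psi} and the inequality $qm\le2^m$ give
\begin{equation}\label{s2}
\Big(\sum_k\sum_{l<q}c_{k,l}^2\Big)^{1/2}\ge(a/6)^mS .
\end{equation}

\smallskip\noindent\emph{Step 3: coefficients of high order.}
Let $l\ge m$. The map $v\mapsto v|v|^{2l}$ has Lipschitz constant $(2l+1)\lambda^{2l}$ on the ball of radius $\lambda$, and $\lambda^{2l}\le\lambda^{m-1}$. The sums defining the $c_{k,l}$ run over disjoint sets of at most $q$ indices. By the Cauchy--Schwarz inequality,
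\[
\Big(\sum_kc_{k,l}^2\Big)^{1/2}\le2(2l+1)\frac{T^{2l+1}}{2^ll!}S\le2(2l+1)\sqrt l\,\Big(\frac{ea^2}2\Big)^lS\le(9a^2)^lS .
\]
Here we used $l!\ge(l/e)^l$ and $2(2l+1)\sqrt l\le6^l$. With $Q_k(x)=\sum_{l<m}c_{k,l}x^{2l+1}$, Minkowski's inequality gives
\begin{equation}\label{s3}
\Big(\sum_k|F_k-Q_k|_\infty^2\Big)^{1/2}\le2(9a^2)^mS .
\end{equation}

\smallskip\noindent\emph{Step 4: removal of the noise.}
The function $f$ may have zeros in $[-1,1]$, so we cannot divide by it. Let $P$ be its Taylor polynomial of order $2m-1$ at zero. Then $P(0)=1$ and
\[
|f-P|_\infty\le T^{2m}\,\E\epsilon^{2m}/(2m)!\le(34a^2)^m .
\]
Since $M(P)\ge1$ and $\deg(PQ_k)\le4m$, Theorem~\ref{poly} gives
\[
[Q_k]\le2^{2m}M(PQ_k)\le2^{2m}(1+\sqrt2)^{4m}(4m+1)|PQ_k|_2\le6^{4m}|PQ_k|_2 ,
\]
where we used $4m+1\le9^m$. Moreover, as $|f|_\infty\le1$ and $|Q_k|_\infty\le[Q_k]$,
\[
|PQ_k|_2\le|fF_k|_2+|F_k-Q_k|_\infty+(34a^2)^m[Q_k].
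\]
Since $6^4\cdot34a^2\le1/2$, the last term can be absorbed, and
\[
[Q_k]\le2\cdot6^{4m}\big(|fF_k|_2+|F_k-Q_k|_\infty\big).
\]
Take Euclidean norms over $k$ and use \eqref{s1}--\eqref{s3}, recalling that $q\le m$:
\[
(a/6)^mS\le2\cdot6^{4m}e^{a^2m}\|D(b)\|+4(9\cdot6^4a^2)^mS .
\]
Because $9\cdot6^5a\le1/8$, the last term is at most half of the left side. Hence $\|D(b)\|\ge\frac14(6^{-5}ae^{-a^2})^mS$, which is \eqref{sep}.

\smallskip
It remains to check $\mathbf H_m(d)$. The array $\Phi_m(b)$ lists the cumulants of the variables $b^\top W^k$ up to order $m$. By \eqref{impsi} and Lemma~\ref{lem:scale}, each $\Psi_i(b)$ is a fixed multiple of a moment of order at most $m$ of one of these variables. Thus $\Psi$ is a polynomial function of $\Phi_m$, and such a function is Lipschitz on bounded sets. Lemma~\ref{lem:Psi} gives $\mathbf H_m(d)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{the:main}]
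If $J>d$, use only $d+1$ groups, which leaves $m=1$ unchanged. So assume $J\le d$. For design \eqref{design} we have $V\le18d$, and Lemma~\ref{lem:emp} gives $\E\Delta^2\le16Jmd/n$. By Proposition~\ref{prop:sep}, \eqref{inv} and \eqref{basic},
\[
\PP(|\widehat\beta-\beta|\ge\delta)\le\PP\big(2\Delta\ge(c_0\delta/2)^m\big)\le\frac{64Jmd}n\Big(\frac2{c_0\delta}\Big)^{2m}.
\]
This is at most $1/4$ for $n=\lceil256Jmd\,(2/(c_0\delta))^{2m}\rceil$. Then $N=2(J+1)n\le d^3(C/\delta)^{2m}$ for an absolute constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:fixed}(ii)]
Apply $\mathbf H_r(s)$ to $\beta/\lambda$ and $b/\lambda$. By homogeneity and $\lambda\le1$,
\begin{equation}\label{hom}
|\Phi_r(\beta)-\Phi_r(b)|\ge c\lambda^{r-1}|\beta-b| .
\end{equation}
Choose $0<t_0\le\min(T,1/2)$ such that $|\varphi_k(v)-1|\le1/4$ for all $k$ and all $|v|\le t_0$. On this ball, let $L_k=\log\varphi_k-\log\varphi_0$, with principal logarithms. Then $|L_k|\le0.6$. On the disc $|z|\le0.6$ the real part of $e^z$ is bounded below by a positive constant, so $|e^z-e^{z'}|\ge c|z-z'|$ there. Also $|\varphi_\epsilon(t)|\ge1-t^2\ge1/2$ for $|t|\le t_0$, throughout $\Theta_s$. Factoring $\varphi_0(t\beta)\varphi_0(tb)$ out of \eqref{eq:D}, we get
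\[
|D_k(t,b)|\ge c|L_k(t\beta)-L_k(tb)|\qquad(|t|\le t_0).
\]
The function $L_k$ is of class $C^{r+1}$, so the remainder of its Taylor expansion of order $r$ has gradient $O(|v|^r)$. Hence
\[
L_k(t\beta)-L_k(tb)=\sum_{l=1}^r\frac{(\ii t)^l}{l!}\big(\Phi_{k,l}(\beta)-\Phi_{k,l}(b)\big)+O\big(|t|^{r+1}\lambda^r|\beta-b|\big).
\]
Let $0<t_1\le t_0$ and substitute $t=t_1x$, $x\in[-1,1]$. All norms on polynomials of degree at most $r$ are equivalent, so \eqref{hom} gives
\[
\Big(\sum_k\frac1{2t_1}\int_{-t_1}^{t_1}|D_k(t,b)|^2dt\Big)^{1/2}\ge(c't_1^r-C't_1^{r+1})\lambda^{r-1}|\beta-b| ,
\]
with $c',C'>0$ independent of $t_1$ and of the parameter. Fixing $t_1$ small proves \eqref{sep} with some $a_0>0$, uniformly on $\Theta_s$. The result follows from \eqref{inv}, \eqref{basic}, Lemma~\ref{lem:emp} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The lower bounds and the generic upper bounds follow from Theorem~\ref{the:fixed} and Lemma~\ref{lem:gen}. Since $2q-2<2d/J\le2q$, we have $\lceil2d/J\rceil\in\{m,m+1\}$. Design \eqref{design} satisfies $\mathbf H_m(d)$ by Proposition~\ref{prop:sep}. This assumption persists under small changes of the coefficients of $\Phi_m$, because the perturbation has a small Lipschitz constant on the unit ball.
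\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Coverage follows from the first part of Lemma~\ref{lem:emp} and Markov's inequality. Every $b\in\mathcal C_\alpha$ satisfies $\|D(b)\|\le4\sqrt{J/(\alpha n)}+\Delta$. Together with \eqref{inv}, this bounds the expected diameter as in the proof of Theorem~\ref{the:fixed}(ii).

For the last claim, take the two parameters from the proof of Theorem~\ref{the:fixed}(i), for which $\mathrm{TV}\le1/2$. Under the first, a set with coverage $7/8$ contains both slopes with probability at least $1-1/8-1/8-1/2=1/4$. These slopes are at distance at least $2cn^{-1/(2r_*)}$.
\end{proof}

\end{document}
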